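\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Capture Criteria in the Logit Contest for Conscious Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the access contest of Drousiotis, Spirakis and Nikoletseas, modules pay
strongly convex costs to amplify their representations, and a logit rule
assigns one broadcast slot. Their capture theorem says when the lower-value of
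two modules is the more likely winner. It assumes concave payoffs, a monotone
amplification advantage, and zero marginal cost at zero effort. We keep the
last assumption and study how far an exact criterion extends. The governing
parameter is a module's responsiveness $\kappa_i=\beta^2B_i/m_i$, where
$\beta$ is the competition intensity, $B_i$ the benefit, and $m_i$ the least
curvature of the cost.

For two modules, the original criterion holds in every equilibrium, pure or
mixed, without concavity or monotonicity, whenever both have
$\kappa_i\le\kappa^\star\approx15.096$. This constant is optimal. Above it
pairwise dominance can cycle, so no comparison of one index per module can
decide capture. When one module has $\kappa_i\le6\sqrt3$, we give an exact
criterion with no bound on the responsiveness of the other. For any number $M$
of modules, we give an exact criterion when the candidate has $\kappa_i\le9$
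and its rivals have $\kappa_j\le8$, and the constant $8$ is optimal for
$M\ge3$. Finally, the equilibrium is unique when every $\kappa_i\le8$, and
projected pseudo-gradient dynamics converge linearly when every $\kappa_i<8$.
The earlier guarantees for this model required $\kappa_i=O(1/M)$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Little of what the brain represents becomes available for report and
deliberate control. Global workspace accounts attribute this to competition for
a shared broadcast channel \cite{baars}. The competition need not favour the
most useful content: a driver may notice a ringing phone and miss a road sign.
Drousiotis, Spirakis and Nikoletseas \cite{dsn} model such selection as a
contest with costly amplification. They speak of \emph{capture} when a
lower-value module obtains more than half of the access probability.

Their capture theorem \cite[Theorem~4.3]{dsn} states that capture occurs
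exactly when $A(1/4)>\delta$. Here $\delta$ is the gap in value and $A$ is the
amplification advantage of the lower-value module. The theorem concerns two
modules, a nondecreasing function $A$, and payoffs that are concave in own
effort. Concavity can fail when amplification is cheap or competition is sharp,
which are the circumstances where capture is of most interest. For many
modules, \cite{dsn} gives no capture criterion, and its uniqueness guarantee
needs cost curvature to grow with the number of modules.

This leaves three questions. Does the criterion survive when equilibria are
mixed? What replaces it when there are many modules? At what point does a
criterion of this kind become impossible?

\subsection{Relevant Work}

The closest work is \cite{dsn}, from which we take the model, the function $A$,
and the projected iteration. Its access rule is the difference-form success
function of Hirshleifer \cite{hirshleifer}, an instance of the tournaments of
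Lazear and Rosen \cite{lr}. Bastani, Giebe and G\"urtler \cite{bgg} study
symmetric equilibria in general two-player contests. Che and Gale \cite{cg}
analyse mixed equilibria for a piecewise linear difference form, and Ewerhart
and Sun \cite{es18,es24} do so for Hirshleifer's contest. These studies of
mixed equilibria use linear costs, whereas capture here arises from unequal
convex costs set against unequal head starts.

A second literature treats contests whose costs are convex in the players'
impacts. It includes the share-function method of Cornes and Hartley \cite{ch}
and convergence results for best-response dynamics \cite{egg,ghosh}. In the
access contest the impact is the exponential of the score. A quadratic effort
cost is convex in that impact over the relevant range only when
$\kappa_i\le4$, so this theory does not reach our thresholds. We do borrow the
share-function method in Section~\ref{sec:many}. Wang \cite{wang} proves sharp
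dimension-free thresholds for affine logit fixed points, using the norm of the
softmax Jacobian. Our pseudo-gradient involves second derivatives of softmax
and needs a different estimate.

We also use Rosen's monotonicity argument \cite{rosen} and the familiar fact
that a two-player contest is strategically zero-sum in the sense of Moulin and
Vial \cite{mv}. Cycles in the relation ``is more likely to win than'' are
classical for fixed random variables \cite{st}. In our cycles the score
distributions are chosen in equilibrium.

\subsection{Contributions}

Write $\kappa_i=\beta^2B_i/m_i$. Costs are smooth and strongly convex
throughout. As in \cite{dsn}, the capture results assume zero marginal cost at
zero effort.

\begin{enumerate}
\item For two modules with $\kappa_1,\kappa_2\le\kappa^\star\approx15.096$, we
prove that $A(1/4)>\delta$ characterises capture in every equilibrium
(Theorem~\ref{thm:two}). Neither monotonicity nor concavity is assumed, and
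pure equilibria need not exist in this range.

\item If one of two modules has $\kappa_i\le6\sqrt3$, we characterise capture
with no bound on the responsiveness of the other (Theorem~\ref{thm:oneside}).

\item For any number of modules, we reduce capture to one scalar inequality,
provided that the candidate has $\kappa_k\le9$ and its rivals have
$\kappa_j\le8$ (Theorem~\ref{thm:many}).

\item We prove uniqueness when all $\kappa_i\le8$, or all
$\kappa_i\le6\sqrt3$ if $M=2$. Under strict inequality, the iteration of
\cite{dsn} converges at a rate with no explicit dependence on $M$
(Theorems~\ref{thm:unique} and~\ref{thm:compute}). The condition in
\cite[Proposition~3.8 and Theorem~3.10]{dsn} forces $\kappa_i<4/(M-1)$.

\item We show that $\kappa^\star$, the rivals' bound $8$, and both bounds for
a unique pure equilibrium are optimal, already for quadratic costs
(Section~\ref{sec:limits}). Above $\kappa^\star$ pairwise dominance can cycle.
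Above $8$, with at least three modules, capturing and non-capturing equilibria
can coexist.
\end{enumerate}

\section{The Access Contest}

\subsection{Modules, scores, and access}

Each of $M\ge2$ modules has a value $v_i\in\mathbb R$ and a benefit $B_i>0$,
and chooses an effort $e_i\ge0$. For a competition intensity $\beta>0$, its
rescaled score and access probability are
\[
x_i=\beta(v_i+e_i),\qquad p_i=\frac{\exp(x_i)}{\sum_j\exp(x_j)}.
\]
Thus $x_i$ ranges over $[b_i,\infty)$, where $b_i:=\beta v_i$.

Let $\Lambda(w):=1/(1+\exp(-w))$, so that
$p_i=\Lambda\bigl(x_i-\log\sum_{j\ne i}\exp(x_j)\bigr)$. The derivative
$\Lambda'=\Lambda(1-\Lambda)$ is even and positive, and attains its maximum
$1/4$ only at $0$. The second derivative
$\Lambda''=\Lambda(1-\Lambda)(1-2\Lambda)$ is negative on $(0,\infty)$. It
satisfies $|\Lambda''|\le1/(6\sqrt3)$, with equality at exactly two points.

\subsection{Costs and payoffs}

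The payoff of module $i$ is $u_i=B_ip_i-c_i(e_i)$.

\begin{assumption}[Costs]
Each $c_i$ is twice continuously differentiable on $[0,\infty)$, with
$c_i'(0)\ge0$ and $m_i:=\inf c_i''>0$.
\end{assumption}

We call $\kappa_i:=\beta^2B_i/m_i$ the \emph{responsiveness} of module $i$.
Dividing by $B_i$ turns its payoff into $p_i-C_i(x_i)$, where
\[
C_i(x):=c_i(x/\beta-v_i)/B_i,\qquad C_i''\ge1/\kappa_i.
\]
For $q\ge0$, let $\psi_i(q)$ maximise $\beta B_iqe-c_i(e)$ over $e\ge0$, and
put
\[
X_i(q):=\beta\bigl(v_i+\psi_i(q)\bigr),\qquad t_i:=X_i(1/4).
\]
Then $X_i(q)$ maximises $qx-C_i(x)$. By strong convexity, $X_i$ is
nondecreasing and $\kappa_i$-Lipschitz, and $X_i(0)=b_i$. A module is
\emph{quadratic} if $c_i(e)=\gamma_ie^2/2$, in which case
$X_i(q)=b_i+\kappa_iq$.

An \emph{equilibrium} is a Nash equilibrium in possibly mixed strategies, and
$P_i$ denotes the expectation of $p_i$. We use Glicksberg's theorem
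\cite{glicksberg}: a game with finitely many players, compact metric strategy
sets and continuous payoffs has a mixed equilibrium.

\begin{lemma}[Basic properties]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Every score above $t_i$ is strictly dominated by $t_i$, and an
equilibrium exists.
\item[(b)] If $\kappa_i\le6\sqrt3$, module $i$ has a unique best response to
any strategies of its rivals. It is pure and is characterised by
$x_i=X_i(\mathbb E[p_i(1-p_i)])$.
\item[(c)] If $M=2$ and $(\mu_1,\mu_2)$, $(\mu_1',\mu_2')$ are equilibria, then
so is $(\mu_1,\mu_2')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Above $t_i$ we have $C_i'>1/4\ge\partial p_i/\partial x_i$. This gives
dominance, and Glicksberg's theorem on $\prod_i[b_i,t_i]$ gives existence.

For (b), $\Lambda(w)-w^2/(12\sqrt3)$ is strictly concave and
$C_i(x)-x^2/(12\sqrt3)$ is convex. The expected payoff is therefore strictly
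concave in $x_i$, and the stated equation is its first-order condition.

For (c), add $C_2(x_2)$ to the rescaled payoff of module $1$ and $C_1(x_1)-1$
to that of module $2$. Best responses are unchanged and the game becomes
zero-sum. Equilibria of zero-sum games are interchangeable.
\end{proof}

\section{Equilibrium Guarantees}

Put $K_2:=6\sqrt3$ and $K_M:=8$ for $M\ge3$. Let $Q(x)$ be the vector of
marginal access gains, $Q_i=p_i(1-p_i)$. The following lemma replaces the
row-by-row estimate of \cite{dsn} with an exact sum of squares.

\begin{lemma}[Dimension-free bound for the logit rule]\label{lem:sos}
The map $Q$ is $\frac12$-Lipschitz in the Euclidean norm, and for $x\ne y$,
\[
(Q(x)-Q(y))^\top(x-y)<\|x-y\|^2/K_M.
\]
\end{lemma}

\begin{proof}
The Jacobian is $DQ=\diag(1-2p_i)\,(\diag(p)-pp^\top)$. The first factor has
norm at most $1$. The second is symmetric, with absolute row sums
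$2p_i(1-p_i)\le1/2$. This gives the Lipschitz bound.

Let $w=x-y$ and $\bar w=\sum_ip_iw_i$. At every point,
\begin{equation}\label{eq:sos}
\frac{\|w\|^2}{8}-w^\top DQ\,w
=\frac18\sum_i\bigl((4p_i-1)w_i-2p_i\bar w\bigr)^2
+\frac12\Bigl(1-\sum_ip_i^2\Bigr)\bar w^2.
\end{equation}
Indeed, both sides expand to
\[
\sum_i\Bigl(\frac18-p_i+2p_i^2\Bigr)w_i^2+\bar w^2-2\bar w\sum_ip_i^2w_i.
\]
Integrate \eqref{eq:sos} along the segment from $y$ to $x$. Since
$\sum_ip_i^2<1$, the integral is positive unless $\bar w$ vanishes on the whole
segment. The derivative of $\bar w$ along the segment is
$\sum_ip_i(w_i-\bar w)^2$, so this would force $w=0$. The claim follows for
$M\ge3$.

For $M=2$ we have $w^\top DQ\,w=\Lambda''(x_1-x_2)(w_1^2-w_2^2)$. This is zero
if $w_1=w_2$. Otherwise the score difference varies along the segment, so
$|\Lambda''|<1/(6\sqrt3)$ at all but at most two of its points. Integration
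again gives the claim.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:unique}
If $\kappa_i\le K_M$ for every $i$, the contest has exactly one equilibrium,
and it is pure.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, equilibria exist and are pure. Suppose $x\ne y$ are
equilibria. Adding their first-order inequalities gives
\[
(Q(x)-Q(y))^\top(x-y)\ge\sum_i\bigl(C_i'(x_i)-C_i'(y_i)\bigr)(x_i-y_i)
\ge\|x-y\|^2/K_M,
\]
which contradicts Lemma~\ref{lem:sos}.
\end{proof}

\subsection{Efficient computation of the equilibrium}

Let $E=\prod_i[0,\bar e_i]$ with $\bar e_i\ge\psi_i(1/4)$, and let
$g_i(e)=\beta B_iQ_i-c_i'(e_i)$ be the pseudo-gradient. Put
$\bar B=\max_iB_i$, $m=\min_im_i$, and
\[
\alpha:=\min_i\Bigl(m_i-\frac{\beta^2B_i}{K_M}\Bigr),\qquad
L:=\frac{\beta^2\bar B}{2}+\max_i\max_{[0,\bar e_i]}c_i''.
\]

\begin{theorem}[Dimension-free convergence]\label{thm:compute}
Suppose $\kappa_i<K_M$ for every $i$, and let $e^\star$ be the equilibrium. The
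iteration $e^{n+1}=\Pi_E(e^n+\eta g(e^n))$, with $e^0=0$ and
$\eta=\alpha/L^2$, satisfies
\[
\|e^n-e^\star\|\le\sqrt{K_M\bar B/m}\,\bigl(1-\alpha^2/L^2\bigr)^{n/2}.
\]
Each step uses $O(M)$ operations and evaluations of marginal costs.
\end{theorem}

\begin{proof}
Use the inner product $\langle a,a'\rangle_B=\sum_ia_ia_i'/B_i$, for which
$\|a\|\le\sqrt{\bar B}\,\|a\|_B$. For $e,e'\in E$ and $d=e-e'$,
Lemma~\ref{lem:sos} gives
\[
\langle g(e)-g(e'),d\rangle_B
\le\frac{\beta^2}{K_M}\|d\|^2-\sum_i\frac{m_id_i^2}{B_i}
\le-\alpha\|d\|_B^2.
\]
The difference of the benefit terms of $g$ has $B$-norm at most
$\beta^2\sqrt{\bar B}\,\|d\|/2\le\beta^2\bar B\|d\|_B/2$. Hence
$\|g(e)-g(e')\|_B\le L\|d\|_B$.

Projection onto a box acts on each coordinate separately, so it is nonexpansive
in $\|\cdot\|_B$. One step therefore multiplies squared distances by at most
$1-2\eta\alpha+\eta^2L^2=1-\alpha^2/L^2$, and it fixes $e^\star$. Finally,
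$e_i^\star=\psi_i(p_i(1-p_i))\le\beta B_ip_i/m_i$, so
$\|e^\star\|_B^2\le\sum_i\kappa_ip_i^2/m_i\le K_M/m$. The cost of a step is
immediate from the formula for $g$.
\end{proof}

\section{Capture in the Two-Module Case}\label{sec:two}

For the rest of the paper we assume $c_i'(0)=0$, as in
\cite[Section~4]{dsn}. Then $X_i=(C_i')^{-1}$ is strictly increasing and
continuously differentiable. Every best response is interior, because the
marginal payoff at $b_i$ is positive.

\begin{definition}[Capture]
Module $k$ \emph{captures} access in an equilibrium if $P_k>1/2$ although some
other module has a higher value.
\end{definition}

In this section $M=2$. Put $\delta:=v_1-v_2$ and $A:=\psi_2-\psi_1$, so that
\[
t_2-t_1=\beta\bigl(A(1/4)-\delta\bigr).
\]
For capture by module $2$ one takes $\delta>0$. The proofs do not use this
sign, so the labels may be exchanged.

\subsection{The criterion beyond concavity}

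Define $\kappa^\star$ by
\[
\frac1{\kappa^\star}:=\max_{s>0}\frac{s-\tanh s}{4s^2}.
\]
The maximum exists because the ratio tends to zero at both ends. Numerically,
$\kappa^\star\approx15.096$. Since $\Lambda(z)=\frac12+\frac12\tanh(z/2)$, the
number $\kappa^\star$ is the largest $\kappa$ such that
\begin{equation}\label{eq:parabola}
\Lambda(z)\le\frac12+\frac z4+\frac{z^2}{2\kappa}\qquad\text{for all }z.
\end{equation}
Taylor's formula with integral remainder shows that $\kappa^\star>6\sqrt3$.

\begin{lemma}[Tangent parabolas]\label{lem:tangent}
For $w\ge0$ and $z\in\mathbb R$,
\[
\Lambda(z)\le\Lambda(w)+\Lambda'(w)(z-w)+\frac{(z-w)^2}{2\kappa^\star}.
\]
The inequality is strict if $w>0$ and $z\ne w$.
\end{lemma}

\begin{proof}
Let $\phi(z)=\Lambda(z)-z^2/(2\kappa^\star)$, and let $T_w$ be its tangent line
at $w$. The claim is $\phi\le T_w$. For $w=0$ this is \eqref{eq:parabola}. Let
$w>0$. Since $\phi$ is strictly concave on $[0,\infty)$, we have
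$\phi(z)<T_w(z)$ for $z\ge0$, $z\ne w$. In particular $T_w(0)>T_0(0)$, and
$T_w$ has a smaller slope than $T_0$. Thus $T_w(z)>T_0(z)\ge\phi(z)$ for
$z\le0$.
\end{proof}

\begin{theorem}[Capture criterion without concavity or monotonicity]
\label{thm:two}
Suppose $M=2$ and $\kappa_1,\kappa_2\le\kappa^\star$. Then every equilibrium,
pure or mixed, satisfies
\[
\sgn\bigl(P_2-\tfrac12\bigr)=\sgn\bigl(A(1/4)-\delta\bigr).
\]
A module whose $t_i$ is at least that of its rival plays a pure strategy, which
is the same in all equilibria.
\end{theorem}

\begin{proof}
By strong convexity,
$C_i(x)\ge C_i(t_i)+(x-t_i)/4+(x-t_i)^2/(2\kappa^\star)$. Together with
\eqref{eq:parabola}, this shows that
\begin{equation}\label{eq:self}
t_i\text{ is a best response of module $i$ to a rival score of }t_i.
\end{equation}

\emph{The balanced case.} Suppose $t_1=t_2=t$. Then $(t,t)$ is an equilibrium.
If $(\mu_1,\mu_2)$ is any equilibrium, Lemma~\ref{lem:basic}(c) makes $t$ a
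best response of module $2$ to $\mu_1$. Hence
$\int\Lambda'(t-x)\,d\mu_1(x)=C_2'(t)=1/4$, so $\mu_1$ is concentrated at $t$.
The same argument applies to $\mu_2$, and $P_2=1/2$.

By symmetry it remains to treat $t_2>t_1$.

\emph{Step 1: a restricted game.} Confine module $1$ to $[b_1,t_1]$ and module
$2$ to $[\ell,t_2]$, where $\ell=\max\{t_1,b_2\}<t_2$. Take an equilibrium of
this game, and let $\mu$ be the strategy of module $1$. The payoff of module
$2$ is
\[
V(y)=\int\Lambda(y-x)\,d\mu(x)-C_2(y).
\]
It is strictly concave on $[\ell,t_2]$, since $y-x\ge0$ there. So module $2$
plays a single score $y\ge t_1$. By Lemma~\ref{lem:basic}(a), $\mu$ is a best
response to $y$ in the full game.

\emph{Step 2: we may assume $V'(y)=0$.} Since $V'(t_2)\le0$, the only other
possibility is that $y=\ell$ and $V'(y)<0$. As $V'(b_2)>0$, this forces
$y=t_1>b_2$. If $\mu$ were replaced by the point mass at $t_1$, the derivative
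would be
\begin{equation}\label{eq:up}
\tfrac14-C_2'(t_1)>0.
\end{equation}
Some mixture of $\mu$ and this point mass therefore gives $V'(y)=0$. By
\eqref{eq:self}, the mixture is still a best response to $y$. Rename it $\mu$.

\emph{Step 3: the restriction can be removed.} The measure $\mu$ is not
concentrated at $y$, since that would force $y=t_1$ and contradict
\eqref{eq:up}. Thus $w=y-x$ is nonnegative almost surely and positive with
positive probability. Integrating Lemma~\ref{lem:tangent} and using strong
convexity, we obtain for every feasible $y'\ne y$
\[
V(y')<V(y)+V'(y)(y'-y)
+\frac{(y'-y)^2}{2}\Bigl(\frac1{\kappa^\star}-\frac1{\kappa_2}\Bigr)\le V(y).
\]
So $y$ is the unique best response to $\mu$, and $(\mu,y)$ is an equilibrium of
the full game.

\emph{Step 4: all equilibria.} Let $(\mu_1,\mu_2)$ be any equilibrium. By
Lemma~\ref{lem:basic}(c), $\mu_2$ is a best response to $\mu$, so it is
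concentrated at $y$. The measure $\mu_1$ is supported on $[b_1,t_1]$, and
$t_1\le y$. By \eqref{eq:up}, it is not concentrated at $y$. Therefore
$P_2=\int\Lambda(y-x)\,d\mu_1(x)>1/2$.
\end{proof}

\begin{remark}[Comparison with the original theorem]
The explicit concavity condition in \cite{dsn} implies
$\kappa_i\le6\sqrt3$, so Theorem~\ref{thm:two} covers it. If one assumes only
that payoffs are strictly concave in own effort, monotonicity of $A$ is again
unnecessary. The continuous function
$w\mapsto X_2(\Lambda'(w))-X_1(\Lambda'(w))-w$ equals $t_2-t_1$ at $0$ and
tends to $\mp\infty$ at $\pm\infty$. It thus has a zero with the sign of
$t_2-t_1$. By concavity, this zero gives an equilibrium with $x_2-x_1=w$, which
is unique by strict concavity and Lemma~\ref{lem:basic}(c).
\end{remark}

\subsection{A module of unrestricted responsiveness}

We now drop the bound on $\kappa_2$. For $y\in\mathbb R$, let $W(y)$ be the set
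of leads $x-y$, where $x$ is a best response of module $2$ to the pure score
$y$. By the maximum theorem on $[b_2,t_2]$, these sets are nonempty and
compact, and $W$ has a closed graph.

\begin{lemma}[Optimal leads]\label{lem:leads}
\leavevmode
\begin{enumerate}
\item[(a)] The function $\Lambda'$ is strictly increasing on each $W(y)$.
\item[(b)] If $y<y'$, $w\in W(y)$ and $w'\in W(y')$, then $w'<w$ and
$\Lambda'(w')-\Lambda'(w)<(y'-y)/(6\sqrt3)$.
\item[(c)] There is a unique $r$ with $\min W(r)\le0\le\max W(r)$. All optimal
leads are positive for $y<r$ and negative for $y>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first-order condition $\Lambda'(w)=C_2'(y+w)$ gives (a). It also excludes
$w'=w$ in (b). If $w'>w$, the scores $y+w'$ and $y'+w$ are feasible, and
optimality gives
\[
C_2(y'+w')-C_2(y'+w)\le\Lambda(w')-\Lambda(w)\le C_2(y+w')-C_2(y+w).
\]
This contradicts strict convexity, so $w'<w$.

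Next put $d=y'-y$. Compare the scores $y+w$ and $y'+w'$ against $y$ and against
$y'$, and add the two optimality inequalities. The costs cancel, leaving
\[
\Lambda(w'+d)-\Lambda(w')\le\Lambda(w)-\Lambda(w-d).
\]
By Taylor's formula, the left side exceeds $d\Lambda'(w')-d^2/(12\sqrt3)$ and
the right side is less than $d\Lambda'(w)+d^2/(12\sqrt3)$. This proves (b).

Optimal leads are positive for $y\le b_2$ and negative for $y>t_2$. Let
$r=\sup\{y:\max W(y)\ge0\}$. The closed graph gives
$\min W(r)\le0\le\max W(r)$, and (b) gives the rest of (c).
\end{proof}

\begin{definition}[Tipping effort and balanced sensitivities]
For a distribution $\lambda$ of leads, put
$\bar q(\lambda)=\int\Lambda'\,d\lambda$. Call a distribution on $W(r)$
\emph{balanced} if $\int\Lambda\,d\lambda=1/2$. Let $q^-$ and $q^+$ be the least
and greatest values of $\bar q$ on balanced distributions. The \emph{tipping
effort} is $\hat e:=r/\beta-v_2$.
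\end{definition}

The balanced distributions form a nonempty, convex, weakly compact set. Hence
$\bar q$ takes every value in $[q^-,q^+]$ on it. By translation invariance,
$\hat e$ and $q^\pm$ depend only on $\beta$, $B_2$ and $c_2$.

\begin{theorem}[Capture criterion with one module unrestricted]
\label{thm:oneside}
Suppose $M=2$ and $\kappa_1\le6\sqrt3$, with $\kappa_2$ arbitrary. Put
$\hat A(q):=\hat e-\psi_1(q)$.
\begin{enumerate}
\item[(i)] Some equilibrium has $P_2>1/2$ if and only if $\hat A(q^-)>\delta$.
\item[(ii)] Some equilibrium has $P_2<1/2$ if and only if $\hat A(q^+)<\delta$.
\item[(iii)] Some equilibrium has $P_2=1/2$ if and only if
$\hat A(q^+)\le\delta\le\hat A(q^-)$.
\end{enumerate}
In particular, every equilibrium has $P_2>1/2$ if and only if
$\hat A(q^+)>\delta$.
\end{theorem}

\begin{proof}
Note that $\beta(\hat A(q)-\delta)=r-X_1(q)$. For a distribution $\lambda$ on
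$W(y)$, put $N(y,\lambda)=X_1(\bar q(\lambda))-y$. By
Lemma~\ref{lem:basic}(b), the equilibria are exactly the pairs $(y,\lambda)$
with $N(y,\lambda)=0$, and then $P_2=\int\Lambda\,d\lambda$. Since $X_1$ is
increasing and $6\sqrt3$-Lipschitz, Lemma~\ref{lem:leads}(b) yields
\begin{equation}\label{eq:N}
N(y',\lambda')<N(y,\lambda)
\quad\text{for $y<y'$, $\lambda$ on $W(y)$, and $\lambda'$ on $W(y')$.}
\end{equation}
Let $\lambda^-$ be a balanced distribution with $\bar q(\lambda^-)=q^-$.

Suppose an equilibrium $(y,\lambda)$ has $P_2>1/2$. Then $y\le r$ by
Lemma~\ref{lem:leads}(c). If $y<r$, then \eqref{eq:N} gives
$N(r,\lambda^-)<0$, that is, $X_1(q^-)<r$. If $y=r$, mix $\lambda$ with the
point mass at $\min W(r)$ until it is balanced. By Lemma~\ref{lem:leads}(a),
this strictly lowers $\bar q$. Hence $q^-<\bar q(\lambda)$, and again
$X_1(q^-)<r$.

Conversely, suppose $X_1(q^-)<r$ and take any equilibrium $(y,\lambda)$. By
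\eqref{eq:N}, $y\le r$. If $y<r$, then $P_2>1/2$. If $y=r$, then
\[
\bar q(\lambda^-)<\bar q(\lambda)\le\Lambda'(\max W(r)).
\]
So we can mix $\lambda^-$ with a positive weight on $\max W(r)$ to obtain
$\lambda'$ with $\bar q(\lambda')=\bar q(\lambda)$. The pair $(r,\lambda')$ is
an equilibrium. It has $P_2>1/2$, because $\lambda^-$ is balanced and is not
concentrated at $\max W(r)$. This proves (i).

Reversing the inequalities, and exchanging $q^-$ with $q^+$ and $\min W(r)$
with $\max W(r)$, proves (ii). Finally, an equilibrium with $P_2=1/2$ must have
$y=r$ and a balanced $\lambda$. It exists exactly when $X_1(q)=r$ for some
$q\in[q^-,q^+]$, which is (iii).
\end{proof}

\begin{remark}[Interpretation]\label{rem:tip}
If module $2$ satisfies \eqref{eq:self}, then $r=t_2$ and
$W(r)\subset(-\infty,0]$. Hence $q^-=q^+=1/4$, and the criterion is again
$A(1/4)>\delta$. Otherwise, as the rival's score passes $r$, module $2$ jumps
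from leading to trailing. Balanced access then requires it to randomise, which
lowers the rival's marginal gain below $1/4$.

For a quadratic module, $W(y)$ has at most two points, so $q^-=q^+$. Indeed,
the payoff has second derivative $\Lambda''-1/\kappa_2$, which is positive on
at most one interval. This derivative is nonpositive at each maximiser and
positive somewhere between any two maximisers.
\end{remark}

\section{Capture in the Many-Module Case}\label{sec:many}

Let $M$ be arbitrary, and define
\[
h_i(p):=X_i\bigl(p(1-p)\bigr)-\log p,\qquad0<p\le1.
\]

\begin{lemma}[Share equations]\label{lem:share}
\leavevmode
\begin{enumerate}
\item[(a)] If all $\kappa_i\le6\sqrt3$, the equilibria correspond to the
positive probability vectors with $h_1(p_1)=\dots=h_M(p_M)$.
\item[(b)] If $\kappa_i\le8$, then $h_i$ decreases strictly from $+\infty$ to
$b_i$.
\item[(c)] If $\kappa_i\le9$, then $h_i(p)-h_i(1/2)$ has the sign of $1/2-p$.
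\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b), an equilibrium has $x_i=X_i(p_i(1-p_i))$, so each
$h_i(p_i)$ equals $\log\sum_j\exp(x_j)$. Conversely, if the common value is
$z$, the scores $x_i=z+\log p_i$ induce the vector $p$ and satisfy the
first-order conditions. This proves (a).

We have $h_i'(p)=X_i'(p(1-p))(1-2p)-1/p$, which is negative for $p\ge1/2$. For
$p<1/2$ and $\kappa_i\le8$, it is at most $8(1-2p)-1/p=-(4p-1)^2/p$. This
proves (b), and also (c) for $p\ge1/2$.

For $p=(1-s)/2$ with $0<s<1$, the Lipschitz bound on $X_i$ gives
\[
h_i(p)-h_i(1/2)\ge-\log(1-s)-9s^2/4.
\]
The right side vanishes at $0$, increases on $[0,1/3]$, decreases on
$[1/3,2/3]$, and increases afterwards. Its value at $2/3$ is $\log3-1>0$, so it
is positive on $(0,1)$.
\end{proof}

\begin{definition}[Rival demand]
If $\kappa_j\le8$, let $\rho_j(z)=h_j^{-1}(z)$ for $z\ge b_j$, and
$\rho_j(z)=1$ for $z<b_j$. This function is continuous and nonincreasing. The
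\emph{rival demand} facing module $k$ at level $\theta\in(0,1)$ is
\[
R_k(\theta):=\sum_{j\ne k}\rho_j\bigl(h_k(\theta)\bigr).
\]
\end{definition}

Each term is found from a monotone scalar equation involving only modules $j$
and $k$. No equilibrium needs to be computed.

\begin{theorem}[Capture criterion for any number of modules]\label{thm:many}
Suppose $\kappa_k\le9$ and $\kappa_j\le8$ for all $j\ne k$. Then every
equilibrium is pure and satisfies
\[
\sgn\bigl(p_k-\tfrac12\bigr)=\sgn\bigl(\tfrac12-R_k(1/2)\bigr).
\]
If also $\kappa_k\le8$, then
$\sgn(p_k-\theta)=\sgn(1-\theta-R_k(\theta))$ for every $\theta\in(0,1)$.
\end{theorem}

\begin{proof}
Since $9<6\sqrt3$, equilibria are pure, and Lemma~\ref{lem:share}(a) gives
$p_j=\rho_j(h_k(p_k))$ for $j\ne k$. Take $\theta=1/2$ for the first claim and
any $\theta$ for the second. In either case, $h_k(p_k)-h_k(\theta)$ has the
sign of $\theta-p_k$, by Lemma~\ref{lem:share}. If $p_k>\theta$, it follows
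that
\[
R_k(\theta)\le\sum_{j\ne k}p_j=1-p_k<1-\theta.
\]
If $p_k<\theta$, both inequalities are reversed. If $p_k=\theta$, both are
equalities.
\end{proof}

For $M=2$, the inequality $R_2(1/2)<1/2$ says that $h_1(1/2)<h_2(1/2)$, which
is $A(1/4)>\delta$. The threshold of \cite[Corollary~4.5]{dsn} also extends.

\begin{corollary}[Quadratic costs]
Let $c_i(e)=\gamma_ie^2/2$, and suppose $v_k<v_j$ for all $j\ne k$. Consider
the intensities $\beta$ for which $\kappa_k\le9$ and $\kappa_j\le8$ for
$j\ne k$.
\begin{enumerate}
\item[(i)] If $p_k\ge1/2$ at one such intensity, then module $k$ captures
access at every larger one.
\item[(ii)] Suppose the $n=M-1$ rivals are copies of module $1$. Put
$\delta=v_1-v_k$ and
$a_n=B_k/\gamma_k-(2n-1)B_1/(n^2\gamma_1)$. Then module $k$ captures access if
and only if
\[
a_n>0\qquad\text{and}\qquad
\beta>\frac{2\bigl(\delta+\sqrt{\delta^2+a_n\log n}\bigr)}{a_n}.
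\]
\end{enumerate}
\end{corollary}

\begin{proof}
For quadratic costs,
\[
\frac{h_j(p)-h_k(1/2)}{\beta^2}
=\frac{v_j-v_k}{\beta}-\frac{\log(2p)}{\beta^2}
+\frac{B_jp(1-p)}{\gamma_j}-\frac{B_k}{4\gamma_k}.
\]
For fixed $p\le1/2$, this is strictly decreasing in $\beta$. If
$R_k(1/2)\le1/2$, every term of $R_k(1/2)$ is at most $1/2$, and so strictly
falls when $\beta$ rises. This proves (i). In (ii), $R_k(1/2)<1/2$ holds exactly
when the display is negative at $p=1/(2n)$. That condition is
$a_n\beta^2/4>\delta\beta+\log n$.
\end{proof}

\section{Limits of Capture Criteria}\label{sec:limits}

Fix $\beta$. Say that one module \emph{beats} another if its expected access
probability exceeds $1/2$ in every equilibrium of their two-module contest.
Among modules with $\kappa_i\le\kappa^\star$, Theorem~\ref{thm:two} shows that
this relation is given by the index $t_i$. Beyond that bound, no index works.

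\begin{theorem}[Cycles above $\kappa^\star$]\label{thm:cycle}
Let $\mathsf F$ be any module that violates \eqref{eq:self}. Every quadratic
module with responsiveness above $\kappa^\star$ does so. Then there are
quadratic modules $\mathsf G,\mathsf H$ of responsiveness at most $1$ such that
the three values are distinct and
\[
\mathsf F\text{ beats }\mathsf G,\qquad
\mathsf G\text{ beats }\mathsf H,\qquad
\mathsf H\text{ beats }\mathsf F.
\]
Consequently, one cannot assign a real index to each of these modules so that,
in every pair, the lower-value module captures access exactly when it has the
larger index.
\end{theorem}

\begin{proof}
First let $\mathsf F$ be quadratic with responsiveness $\kappa>\kappa^\star$.
Against the score $t_{\mathsf F}$, choosing the lead $z$ instead of $0$ gains
$\Lambda(z)-1/2-z/4-z^2/(2\kappa)$. By \eqref{eq:parabola}, the maximum of this
expression over $\mathbb R$ is positive. A maximiser is feasible, since its
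first-order condition gives the score
$b_{\mathsf F}+\kappa\Lambda'(z)>b_{\mathsf F}$. So \eqref{eq:self} fails.

Now let $\mathsf F$ violate \eqref{eq:self}, and define $r$ and $q^\pm$ with
$\mathsf F$ as module $2$. If $0\in W(r)$, the first-order condition gives
$r=t_{\mathsf F}$, and \eqref{eq:self} holds. Hence $0\notin W(r)$ and
$q^+<1/4$. For small $\varepsilon>0$, define quadratic modules by
\[
\kappa_{\mathsf G}=1,\quad b_{\mathsf G}=r-q^+-\varepsilon,\qquad
\kappa_{\mathsf H}=\varepsilon,\quad b_{\mathsf H}=r.
\]
Then $X_{\mathsf G}(q^+)<r<X_{\mathsf H}(q^-)$. By
Theorem~\ref{thm:oneside}, $\mathsf F$ beats $\mathsf G$ and $\mathsf H$ beats
$\mathsf F$. Moreover,
$t_{\mathsf G}-t_{\mathsf H}=1/4-q^+-5\varepsilon/4>0$, so $\mathsf G$ beats
$\mathsf H$ by Theorem~\ref{thm:two}. Since $r>b_{\mathsf F}$, the values are
distinct for all but at most one $\varepsilon$.

An index as in the statement would be at least as large for each winner as for
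the module it beats, and strictly larger when the winner has the lower value.
The latter happens at least once around the cycle, which is a contradiction.
\end{proof}

The next result shows that $K_2$ is optimal, and that
Theorem~\ref{thm:two} covers contests with no pure equilibrium.

\begin{proposition}[No pure equilibrium above $6\sqrt3$]\label{prop:nopure}
For every $\kappa>6\sqrt3$, there is a contest between two quadratic modules
with $\kappa_1=1$ and $\kappa_2=\kappa$ that has no pure equilibrium.
\end{proposition}

\begin{proof}
Take $b_2=0$. Against $y$, the lead of module $2$ maximises
$\phi(w)-wy/\kappa$, where $\phi(w)=\Lambda(w)-w^2/(2\kappa)$. As in the
previous proof, maximisers over $\mathbb R$ are feasible. The function $\phi$
is not concave and tends to $-\infty$ quadratically. Its concave envelope
therefore has an affine piece that touches $\phi$ at both ends. Let $y/\kappa$
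be the slope of this piece. By Remark~\ref{rem:tip}, $W(y)$ has exactly two
points.

Let $\lambda$ be uniform on $W(y)$, and set $b_1=y-\bar q(\lambda)$. Then
$N(y,\lambda)=0$. By \eqref{eq:N}, every equilibrium has this same $y$, and
hence the same value of $\bar q$. By Lemma~\ref{lem:leads}(a), neither point
mass on $W(y)$ has that value.
\end{proof}

With three or more modules, the obstruction is that the parameters of the game
no longer determine whether capture occurs.

\begin{theorem}[Coexistence above $8$]\label{thm:coexist}
Let $M\ge3$, $\bar\kappa>8$ and $\kappa_3\in(0,9]$. There is a contest of
quadratic modules, with $\kappa_1=\kappa_2\le\bar\kappa$ and $\kappa_j=1$ for
$j\ge4$, that has one pure equilibrium with $p_3<1/2$ and another with
$p_3>1/2$. If $\kappa_3=9$, it can be chosen with $v_3<v_1=v_2$.
\end{theorem}

\begin{proof}
For small $u,\varepsilon>0$, put $S=1/2+\varepsilon$ and define a probability
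vector by
\[
p_1=\frac{S(1+u)}2,\quad p_2=\frac{S(1-u)}2,\quad
p_3=\frac12-(M-2)\varepsilon,\quad p_j=\varepsilon\ \ (j\ge4).
\]
Set
\[
\kappa_1=\kappa_2=\frac{2\artanh u}{uS(1-S)},\qquad
b_i=\log p_i-\kappa_ip_i(1-p_i)\quad\text{for all }i.
\]
As $u,\varepsilon\to0$ we have $\kappa_1\to8$, so we may assume
$\kappa_1\le\min\{\bar\kappa,9\}$. By construction, $h_i(p_i)=0$ for all $i$.
Lemma~\ref{lem:share}(a) gives an equilibrium with $p_3<1/2$. Also
\[
b_1-b_2=2\artanh u-\kappa_1uS(1-S)=0,
\]
so $h_1=h_2$.

Fix $u$ and let $\varepsilon\to0$. Then $h_3(1/2)\to0$. Writing
$b_1=(b_1+b_2)/2$, we find
\[
h_1(1/4)\longrightarrow\frac{\log(1-u^2)+u\artanh u}{2}
=\frac12\sum_{n\ge1}\Bigl(\frac1{2n-1}-\frac1n\Bigr)u^{2n}<0.
\]
For $j\ge4$ we have $\rho_j(z)\le\exp(t_j-z)$ and $t_j\to-\infty$. Define a
continuous function on $[1/2,1]$ by
\[
s(\theta)=\frac12\Bigl(1-\theta-\sum_{j\ge4}\rho_j(h_3(\theta))\Bigr).
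\]
Then $s(1)\le0$, and $s(1/2)\to1/4$ as $\varepsilon\to0$. For small
$\varepsilon$, the difference $h_1(s(\theta))-h_3(\theta)$ is therefore negative
at $\theta=1/2$. It tends to $+\infty$ as $\theta$ increases to the first zero
of $s$. So it vanishes at some $\theta>1/2$ with $s(\theta)>0$. There each
$\rho_j(h_3(\theta))$ is less than $1$, and the vector
\[
\bigl(s(\theta),\,s(\theta),\,\theta,\,\rho_4(h_3(\theta)),\dots,
\rho_M(h_3(\theta))\bigr)
\]
satisfies the share equations. This is the second equilibrium.

Finally, if $\kappa_3=9$, then $b_1-b_3\to3/4-\log2>0$ as
$u,\varepsilon\to0$.
\end{proof}

\begin{remark}[Interpretation]
Taking $\kappa_3=1$ shows that $K_M=8$ is optimal in
Theorem~\ref{thm:unique} for every $M\ge3$. Taking $\kappa_3=9$ shows that the
bound on the rivals in Theorem~\ref{thm:many} is optimal. In that example, the
lower-value module captures access in an equilibrium where its two main rivals
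are evenly matched. It fails to do so in an equilibrium where one of them pulls
ahead.
\end{remark}

\section{Discussion}

The three thresholds come from different features of the logit rule. The
constant $6\sqrt3$ reflects the largest curvature of the logistic function and
governs the existence of a pure equilibrium for two modules. The constant
$\kappa^\star$ reflects a weaker requirement, that a module be willing to match
a copy of itself. This is why the original criterion outlives pure equilibria:
between the two constants, the weaker module may randomise while the stronger
one does not.

The constant $8$ reflects the maximum of $p(1-2p)$, attained at $p=1/4$. It
matters once two modules can each hold about a quarter of the access
probability, which requires a third. Further modules do not lower it, by
identity \eqref{eq:sos}. The dependence on $M$ in the earlier uniqueness
condition thus came from the estimate used to prove it.

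\section{Conclusion}

We have extended the capture theorem of \cite{dsn} to mixed equilibria up to
the optimal constant $\kappa^\star$, to one unrestricted module facing a rival
with $\kappa_i\le6\sqrt3$, and to any number of rivals with $\kappa_j\le8$ when
the candidate has $\kappa_k\le9$. We have also found the optimal uniform
responsiveness bound for a unique pure equilibrium, for every number of
modules.

\subsection{Limitations and Future Work}

We give no general criterion for two modules when both have responsiveness
above $6\sqrt3$ and one is above $\kappa^\star$. Theorem~\ref{thm:cycle} shows
that such a criterion cannot be a comparison of indices, but a richer one may
exist. The candidate's bound $9$ in Theorem~\ref{thm:many} was chosen for its
short proof, and we do not claim that it is optimal. Our optimality statements
concern uniform bounds on responsiveness, so particular contests may behave
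well beyond them. Finally, all the constants are specific to the logit rule
with one slot, and their analogues for other access rules remain to be found.

\end{document}
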